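# THE PRICE OF INSTANCE NORMALIZATION FOR ANY BACKBONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Instance normalization (IN) makes any forecaster immune to level shifts, but the accuracy lost in exchange is known only for linear forecasters. We determine this price without linearity. The main result is a sum rule, valid on every stationary process with a third moment and free of mixing, density and model assumptions. Take any one-step backbone that is Lipschitz in the level and has conditional squared error at most $\sigma^2$. The excess risks of the best IN forecasters over that backbone, added across $n$ consecutive lookbacks, total at most $\sigma^2\log n+O(1)$. Hence $n$ extra lags buy exact immunity for $(\sigma^2\log n+O(1))/n$, and the leading constant is optimal. Three exact results accompany the sum rule. First, under Gaussian noise the cumulative price is $2\sigma^2$ times the information the normalized window has gained about its level, up to an error bounded uniformly in the lookback. Second, for mixing nonlinear autoregressions the price at lookback $L$ is asymptotically $1/(JL)$, where $J$ is the Fisher information of the noise. The dynamics cancel, and the formula yields a sign rule that needs no deployment labels. Third, under Gaussian noise, dividing by the standard deviation costs strictly less than subtracting the mean, whereas nonlinear mixing of $C$ channels can multiply the price by up to $C$.

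## 1 INTRODUCTION

Most current forecasters never see the level of the series they predict. Since RevIN (Kim et al., 2022), the usual design removes each window's mean, runs a backbone on the remainder, and adds the mean back. A standing objection is that this deletes information a flexible backbone could have used (Liu et al., 2022; Berthelier et al., 2026).

Anonymous (2027) made the trade precise. The benefit, exact immunity to level shift, holds for every backbone. The price is computed for linear forecasters only: it is $b^2/a$, and IN wins once the squared shift exceeds $\delta_\star^2=1/a$. That paper's statistic for deep models, $\hat G=\hat S\hat\delta^2$, fails to predict the sign of the gain, and its authors attribute the failure to the missing price term. How much can the level be worth to a nonlinear backbone?

Our answer rests on one observation. Whenever the level changes the forecast, the next observation leaks information about the level, and the leak survives normalization. A Lipschitz backbone can exploit only so many digits of the level, and each digit leaks once. The prices at different lookbacks therefore draw on a single logarithmic budget.

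The tools are classical: the chain rule for information, chaining, the Cramér–Rao argument and one-step estimation. The contribution is the sum rule with its sharp constant, and the exact nonlinear prices.

**Contributions.** **(C1)** A sum rule for arbitrary backbones, stationary processes and horizons (Thm. 1), giving a sharp exchange rate between context length and normalization (Cor. 1, Prop. 1). **(C2)** A nonasymptotic conservation law that ties the price to the boundary $\delta_\star^2$ (Thm. 2). **(C3)** The exact long-window price for nonlinear, non-Gaussian Markov processes (Thm. 3, Cor. 2), with the resulting sign rule and optimal normalization strength (Cor. 3). **(C4)** The exact prices of the standard-deviation division and of channel mixing (Cors. 4–5).

Section 4 assumes almost nothing about the data. Sections 5–6 add regularity and obtain limits.

## 2 RELATED WORK

**Theory of normalization.** Toner and Darlow (2024) identify linear IN as constrained regression, and Anonymous (2027) computes its risk. The nonlinear results of the latter, equivariance and a quadratic decomposition for interpolated forecasts, do not bound the price. Saied and Fleuret (2026) study normalization equivariance around arbitrary backbones in denoising. Partial normalization appears as an architectural device in Yu et al. (2026) and Baig and Gillani (2026).

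**Cumulative prediction error.** An unknown parameter typically costs $\frac12\log n$ in cumulative log loss (Rissanen, 1984; Clarke and Barron, 1990) and $\sigma^2\log n$ in linear least squares (Wei, 1987; Vovk, 2001). Sharan et al. (2018) use telescoping mutual information to control short-window predictors. Chaining was combined with online regression by Gaillard and Gerchinovitz (2015) and with mutual information by Asadi et al. (2018). Thm. 1 builds on these ideas. It keeps the Gaussian linear constant for a nonlinear, possibly misspecified backbone under a second-moment bound on the errors. Thm. 2 is a discrete-time relative of the identity of Duncan (1970). Prop. 1 adapts the biased-coin lower bound of Vovk (2001) to sliding windows.

**Classical antecedents.** For independent observations, the best IN forecaster is the estimator of Pitman (1939), whose variance is asymptotically $1/(JL)$ (Port and Stone, 1974). Thm. 3 uses the one-step method of Le Cam (1956) and integration by parts in the manner of van Trees (Gill and Levit, 1995).

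## 3 SETUP: THE PRICE OF THE CONSTRAINT

Let $(y_t)$ be strictly stationary in $\mathbb R^C$, with mean zero and finite variance. The window is $x=(y_1,\dots,y_L)$, its per-channel mean is $\mu(x)$, and the target is $y_{L+h}$. For $\delta\in\mathbb R^C$, $x+\delta$ adds $\delta$ at every time step. The risk of a forecaster is $R(f)=\mathbb E|y_{L+h}-f(x)|^2$. A mean-IN forecaster is $F(x)=g(x-\mu(x))+\mu(x)$ for a measurable backbone $g$.

Write $m_L(x)=\mathbb E[y_{L+h}\mid x]$ and
$$R_L=R(m_L),\qquad R_L^{\rm IN}=\inf_F R(F),\qquad \mathrm{price}_L=R_L^{\rm IN}-R_L=\inf_F\mathbb E|F-m_L|^2 .$$
For a scalar Gaussian process with window covariance $\Gamma$, this is the linear price $b^2/a$. Here $a=\mathbf 1^\top\Gamma^{-1}\mathbf 1$, and $b$ is one minus the sum of the optimal weights.

**Remark 1 (IN is equivariance).** *The mean-IN forecasters are exactly those with $F(x+\delta)=F(x)+\delta$, since such an $F$ is its own backbone. An equivariant forecaster may ignore its oldest input, so $R_L^{\rm IN}$ is nonincreasing in $L$.*

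The normalized window generates the $\sigma$-field $\mathcal Z_L=\sigma(y_2-y_1,\dots,y_L-y_1)$. Logarithms are natural. The letter $c$ denotes constants that depend only on $C$.

## 4 THE PRICE FOR ANY BACKBONE AND ANY PROCESS

Call a forecaster $f$ **$(K,\sigma)$-regular**, where $\sigma>0$, if
$$|f(x+\delta)-\delta-f(x)|\le K|\delta|\ \ \text{for all }x,\delta,\qquad \mathbb E[ee^\top\mid x]\preceq\sigma^2\,\mathrm{Id}\ \ \text{a.s.},\tag{1}$$
with $e=y_{L+h}-f(x)$. The first condition restricts $f$ only along level shifts. The second allows bias and heavy tails. Let $r_\ell=(\mathbb E|\mu(y_1,\dots,y_\ell)|^3)^{1/3}$, which is at most $(\mathbb E|y_1|^3)^{1/3}$.

**Theorem 1 (sum rule).** *Suppose $r_\ell<\infty$. For $\ell\le L<\ell+n$, let $f_L$ be any $(K,\sigma)$-regular forecaster with lookback $L$. Then*
$$\sum_{L=\ell}^{\ell+n-1}\big(R_L^{\rm IN}-R(f_L)\big)\ \le\ \Lambda_n:=hC\sigma^2\log\Big(1+\frac{nK^2r_\ell^2}{\sigma^2}\Big)+c\,h\,(\sigma^2+K^2r_\ell^2).$$

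Proof: App. A. The process may be discrete, have long memory, or fail to be ergodic. When the Bayes forecasters are regular, the left side can be taken to be $\sum_L\mathrm{price}_L$. The price per channel is then at most $h\sigma^2/L$ on logarithmic average.

**Corollary 1 (context buys immunity).** *Let $f$ have lookback at most $\ell$ and satisfy (1) with the conditioning on the whole past. Some mean-IN forecaster with lookback $\ell+n$ has risk at most $R(f)+\Lambda_n/n$ under every level shift of inputs and target.*

This is Thm. 1 with $f_L=f$, combined with Remark 1. If $r_\ell^2=O(1/\ell)$, taking $n=\ell$ removes the factor $\log n$. Without such concentration the logarithm is necessary, and so is its coefficient.

**Proposition 1 (sharpness).** *Let $C=h=1$. Consider the stationary ergodic processes with $|y_t|\le2$ whose conditional mean given the whole past depends on the last two values and satisfies (1), conditionally on that past, with $K=\sigma=1$. Over this class,*
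$$\sup\ \mathrm{price}_L=(1+o(1))\,\frac{\log L}{L}.$$

Proof: App. C.

### 4.1 THE PRICE IS THE RATE AT WHICH THE BOUNDARY SHRINKS

For one channel, measure the uncertainty of the level given the normalized window by its entropy power,
$$\delta_L^2=(2\pi e)^{-1}\exp\big(2\,\mathsf h(y_1\mid\mathcal Z_L)\big),$$
where $\mathsf h$ is differential entropy. For Gaussian processes this is the boundary $\delta_\star^2=1/a$.

**Theorem 2 (conservation law).** *Let $C=h=1$ and $r_\ell<\infty$, and let $m_L$ be $(K,\sigma)$-regular for $\ell\le L<N$.*

*(i) With $I$ denoting mutual information,*
$$\sum_{L=\ell}^{N-1}\mathrm{price}_L\le2\sigma^2I(y_1;\mathcal Z_N\mid\mathcal Z_\ell)+cK^2r_\ell^2 .$$

*(ii) Suppose also that $y_{t+1}=m(y_{t-\ell+1},\dots,y_t)+\varepsilon_{t+1}$, with $\varepsilon_{t+1}\sim\mathcal N(0,\sigma^2)$ independent of the past. Then*
$$0\ \le\ \sum_{L=\ell}^{N-1}\mathrm{price}_L-\sigma^2\log\frac{\delta_\ell^2}{\delta_N^2}\ \le\ cK^2r_\ell^2 .$$

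Proof: App. B. Each halving of the boundary costs $\sigma^2\log2$ in cumulative risk, with a total error that does not grow with $N$.

Persistence makes the law more accurate. If the series reverts over a time $T$, in the sense that $K=O(1/T)$ and $r_\ell^2=O(\sigma^2T)$, the error is $O(\sigma^2/T)$. The theorem thus covers windows comparable to the memory of the series, which the next section does not.

## 5 THE EXACT PRICE OF A LONG WINDOW

We treat two normalizers together. Each corresponds to a group of maps $y\mapsto\theta\cdot y$, applied at every time step, with $\theta\in\mathbb R^k$ and identity $\theta=0$.

- **Mean-IN on $C$ channels:** $\theta\cdot y=y+\theta$ and $k=C$. The removed statistic is $\hat\theta_0=\mu(x)$.
- **Full IN on one channel:** $\theta\cdot y=\theta_1+(1+\theta_2)y$ with $\theta_2>-1$, and $k=2$. The removed statistic is $\hat\theta_0=(\mu(x),\,\hat\sigma(x)/\mathrm{sd}(y_1)-1)$, where $\hat\sigma$ is the window standard deviation.

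As in Remark 1, the wrapped forecasters are those with $F(\theta\cdot x)=\theta\cdot F(x)$, and $\mathrm{price}_L$ is defined accordingly. The *score* of a density is minus the $\theta$-gradient at $0$ of the log density evaluated at $\theta\cdot x$, Jacobian included. For a transition density all arguments move, and the Jacobian is that of the new value.

**(A1)** The process is an ergodic Markov chain of order $p$ with $\mathbb E|y_1|^4<\infty$. The density of $p$ consecutive values and the transition density are locally Lipschitz, with square-integrable scores $s_p$ and $d$. The Bayes forecaster $m$, a function of the last $p$ values, is Lipschitz.

**(A2)** $\mathbb E|\hat\theta_0|^4=O(L^{-2})$.

Condition (A2) holds under geometric strong mixing with all moments finite, because centered partial sums then have fourth moment $O(L^2)$ (Yokoyama, 1980). Define
$$b(x)=\nabla_\theta\big[\theta\cdot m(\theta^{-1}\cdot x)\big]_{\theta=0}\in\mathbb R^{C\times k},\qquad S=\mathbb E[b^\top b],\qquad \mathcal I=\mathbb E[dd^\top].$$
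For scalar mean-IN, $b=1-\mathbf 1^\top\nabla m$. Thus $S$ is the population version of the shift-defect statistic $\hat S$ of Anonymous (2027).

**Theorem 3 (exact price).** *Under (A1), $\mathcal I$ is invertible and $\liminf_L L\,\mathrm{price}_L\ge\operatorname{tr}(S\mathcal I^{-1})$. Under (A1) and (A2),*
$$L\,\mathrm{price}_L\longrightarrow\operatorname{tr}(S\mathcal I^{-1}).$$

Proof: App. D. The upper bound needs no retraining. It refines the window statistics using the window's own transitions and feeds the renormalized input to the raw forecaster.

By a *nonlinear autoregression* we mean a stationary ergodic solution, with finite fourth moment, of
$$y_{t+1}=m^{(1)}(y_{t-p+1},\dots,y_t)+\varepsilon_{t+1}.$$
Here $m^{(1)}$ is Lipschitz. The noise is centered, independent of the past, and has a Lipschitz density $\nu$ with $\mathbb E(1+|\varepsilon|^2)|\nabla\log\nu(\varepsilon)|^2<\infty$. These processes satisfy (A1) at every horizon (App. E). For one channel, let $J=\int\nu'^2/\nu$, and write $S_h$ for $S$ at horizon $h$.

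**Corollary 2 (the dynamics cancel).** *Consider mean-IN on a scalar nonlinear autoregression.*

*(i) Under (A2), $L\,\mathrm{price}_L\to S_h/(JS_1)$. In particular, at one step and for every $m^{(1)}$,*
$$L\,\mathrm{price}_L\to1/J .$$

*(ii) For $\mathcal N(0,\sigma^2)$ noise and $h=1$, $\sum_{L\le N}\mathrm{price}_L\sim\sigma^2\log N$ even without (A2).*

A strong dependence on the level makes the level more valuable, and it makes the level easier to infer by the same factor. Since $1/J\le\operatorname{Var}\varepsilon$, Gaussian noise is the most expensive at a given variance.

The corollary also shows that the coefficient $hC$ in Thm. 1 is optimal. For Gaussian AR(1) with coefficient $\varphi$, the ratio of $S_h/(JS_1)$ to the $h$-step error variance is $(\sum_{j<h}\varphi^j)^2/\sum_{j<h}\varphi^{2j}$, which tends to $h$ as $\varphi\to1$. Independent copies give the factor $C$.

### 5.1 THE SIGN OF THE GAIN AND THE OPTIMAL STRENGTH

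Now shift the inputs and the target by $\delta$ at deployment. The SoftIN forecaster of Anonymous (2027) is $(1-\alpha)m+\alpha F$. We take $F$ to be the best mean-IN forecaster.

**Corollary 3 (nonlinear regime boundary).** *For scalar mean-IN under (A1) and (A2), set $\delta_\star^2=1/(L\mathcal I)$.*

*(i) If $\delta=O(L^{-1/2})$, the shifted risk of $m$ minus that of $F$ is $S(\delta^2-\delta_\star^2)+o(1/L)$.*

*(ii) Let $\delta\sim\mathcal N(0,\tau^2)$ be independent of the data, with $L\tau^2>0$ fixed. The least risk over all measurable forecasters is*
$$R_L+S\,\frac{\tau^2\delta_\star^2}{\tau^2+\delta_\star^2}+o(1/L),$$
*and SoftIN attains it with $\alpha=\tau^2/(\tau^2+\delta_\star^2)$.*

Proofs: App. E. The term missing from $\hat G$ is therefore $S\delta_\star^2$. For autoregressions with Gaussian noise, at every horizon with $S_h>0$, the first-order rule is to normalize when
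$$S_1\delta^2>\sigma^2/L .$$
The left side is the population $\hat G$ at horizon one. The right side is the one-step error on the training distribution divided by the lookback. Neither involves a deployment target.

## 6 THE STANDARD-DEVIATION DIVISION AND CHANNEL MIXING

For linear forecasters the division cancels in prediction. For nonlinear ones it has a price, which is smaller than that of removing the mean.

**Corollary 4 (full IN).** *For a scalar nonlinear autoregression with $\mathcal N(0,\sigma^2)$ noise, under (A2), the one-step price of full IN satisfies*
$$L\,\mathrm{price}_L\to\sigma^2\Big(1+\frac{V}{V+2\sigma^2}\Big)<2\sigma^2,\qquad V=\min_{\kappa\in\mathbb R}\mathbb E\big(m-x^\top\nabla m-\kappa(1-\mathbf 1^\top\nabla m)\big)^2 .$$

By Euler's identity, $V=0$ when the dynamics are positively homogeneous about some level. The division is then free to first order.

**Corollary 5 (channel mixing).** *For a $C$-channel nonlinear autoregression with $\mathcal N(0,\Sigma)$ noise, $\Sigma\succ0$, under (A2), the one-step price of mean-IN satisfies*
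$$\lambda_{\min}(\Sigma)\ \le\ \lim_L\frac{L\,\mathrm{price}_L}{C}\ \le\ \lambda_{\max}(\Sigma).$$
*For linear dynamics the limit is $\operatorname{tr}\Sigma/C$. For every $\Sigma$, nonlinear dynamics approach both bounds.*

Proofs: App. E. With strongly correlated noise, $\lambda_{\max}$ is nearly $C$ times the average channel variance. By contrast, Thm. 1 applied channel by channel charges a regular channel-independent backbone only for each channel's own error. The price can thus depend on the architecture by a factor of order $C$. The negative cell in Anonymous (2027) is a channel-mixing model on 862 channels. We have not tested whether this mechanism is its cause.

## 7 LIMITATIONS AND CONCLUSION

All results concern population risk and the best wrapped backbone, which a trained network need not reach. Thm. 1 covers mean removal only and needs an almost sure bound on the conditional error. Thm. 3 assumes finite Markov order, and its convergence is not uniform over processes. Cor. 3 concerns Bayes backbones and shifts on the scale of the boundary, so it does not calibrate an arbitrary trained model.

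**Conclusion.** A level that matters for prediction can be inferred from the normalized window. On any stationary process with a third moment, this limits the one-step price of mean removal, against any regular backbone, to $\sigma^2/L$ on logarithmic average. Every scalar nonlinear autoregression with Gaussian noise pays exactly that average.

# APPENDIX

**Reader's guide.** Apps. A–C prove the results of Sec. 4. Apps. D–E prove those of Secs. 5–6. Throughout, $\|\cdot\|$ is the $L^2$ norm of a random vector.

## A PROOF OF THEOREM 1

**Lemma 1.** *Let $P,Q$ be laws on $\mathbb R^C$ and $t\in\mathbb R^C$. Suppose $\langle u,y-t\rangle^2$ has mean at most $v$ under both laws, for every unit vector $u$. Then $|\mathbb E_Py-\mathbb E_Qy|^2\le2v\,\mathrm{KL}(P\|Q)$.*

*Proof.* We may assume that $\rho=dP/dQ$ exists. We use the inequality
$$\rho\log\rho-\rho+1\ge\frac{3(\rho-1)^2}{2(\rho+2)}$$
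from the proof of Pinsker's inequality by Kemperman (1969). By Cauchy–Schwarz,
$$\Big(\int\langle u,y-t\rangle(\rho-1)\,dQ\Big)^2\le\int\langle u,y-t\rangle^2\,\frac{\rho+2}{3}\,dQ\int\frac{3(\rho-1)^2}{\rho+2}\,dQ\le2v\,\mathrm{KL}(P\|Q).$$
Maximize over $u$. □

Put $U=\mu(y_1,\dots,y_\ell)$, $r=r_\ell$ and $Y_L=y_{L+h}-U$. For $L\ge\ell$ we have $\sigma(x)=\mathcal Z_L\vee\sigma(U)$, and $Y_L$ is $\mathcal Z_{L+h}$-measurable. Equivariant forecasts are exactly $U$ plus a $\mathcal Z_L$-measurable vector. Hence
$$R_L^{\rm IN}=\|Y_L-\mathbb E[Y_L\mid\mathcal Z_L]\|^2 .$$
If $r=0$ this equals $R_L$ and there is nothing to prove, so assume $r>0$.

**Step 1 (digits of the level).** For $j\in\mathbb Z$ let $w_j=r2^{-j}$. Partition $\mathbb R$ into the intervals $w_j\big([i,i+1)+(-1)^j/3\big)$, $i\in\mathbb Z$. These partitions are nested, and the interval containing $0$ contains $(-w_j/3,w_j/3)$. Take products to partition $\mathbb R^C$, and let $U_j$ be the center of the cell containing $U$.

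Let $H_j=H(U_{j+1}\mid U_j)$ be the conditional Shannon entropy. Each cell has $2^C$ children, so $H_j\le C\log2$. The event $\{|U|\ge w_{j+1}/3\}$ has probability $\pi_j\le216\cdot8^j$, and $U_{j+1}$ is constant off that event. So $H_j$ is at most the binary entropy of $\pi_j$ plus $\pi_jC\log2$, which is at most $c\,\pi_j^{5/6}$. Thus $H_j\le c\min(1,2^{5j/2})$, and
$$\sum_{j<0}H_j\le c,\qquad\sum_jw_jH_j\le cr,\qquad\sum_jw_j^2H_j\le cr^2.\tag{2}$$

**Step 2 (the price of one digit).** Let $M_{L,j}=\mathbb E[Y_L\mid\mathcal Z_L,U_j]$. This is a square-integrable martingale in $j$, so it converges in $L^2$ in both directions. As $j\to\infty$ the limit is $m_L-U$.

As $j\to-\infty$, the events $A_j$ that $U$ lies in the cell of $0$ increase to the whole space. On $A_j$,
$$M_{L,j}=\mathbb E[Y_L1_{A_j}\mid\mathcal Z_L]\big/\mathbb P(A_j\mid\mathcal Z_L),$$
so the limit is $\mathbb E[Y_L\mid\mathcal Z_L]$. Therefore
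$$\mathrm{price}_L=\sum_je_{L,j},\qquad e_{L,j}=\|M_{L,j+1}-M_{L,j}\|^2.\tag{3}$$

**Step 3 (each digit leaks once).** Set
$$\phi_L=f_L(x)-U,\qquad\phi_{L,j}=f_L(x-U+U_j)-U_j,\qquad K_j=K\sqrt C\,w_j.$$
The vector $\phi_{L,j}$ is determined by $(\mathcal Z_L,U_j)$, and $|\phi_L-\phi_{L,j}|\le K_j/2$ by (1). For unit $u$ it follows that
$$\mathbb E[\langle u,Y_L-\phi_{L,j}\rangle^2\mid x]\le v_j:=(\sigma+K_j)^2 .$$
The same bound holds under any coarser conditioning.

Apply Lemma 1, with $t=\phi_{L,j}$, to the laws of $Y_L$ given $(\mathcal Z_L,U_{j+1})$ and given $(\mathcal Z_L,U_j)$. Their expected divergence is $I(U_{j+1};Y_L\mid\mathcal Z_L,U_j)$. Since $Y_L$ is $\mathcal Z_{L+h}$-measurable,
$$e_{L,j}\le2v_j\,\iota_{L,j},\qquad\iota_{L,j}=H(U_{j+1}\mid U_j,\mathcal Z_L)-H(U_{j+1}\mid U_j,\mathcal Z_{L+h}).\tag{4}$$
These entropies lie in $[0,H_j]$ and telescope along each residue class of $L$ modulo $h$. So
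$$\sum_L\iota_{L,j}\le hH_j,\qquad\sum_Le_{L,j}\le2hv_jH_j.\tag{5}$$

**Step 4 (fine digits).** Let $j_*$ be the least integer $j\ge0$ with $K_j\le\sigma/\sqrt n$. Define the mutually orthogonal projections
$$P_j=\mathbb E[\,\cdot\mid\mathcal Z_L,U_{j+1}]-\mathbb E[\,\cdot\mid\mathcal Z_L,U_j].$$
Since $P_j\phi_{L,j}=0$, we have $\|P_j\phi_L\|\le K_j/2$. By Bessel's inequality,
$$R(f_L)-R_L=\|m_L-U-\phi_L\|^2\ge\sum_{j\ge j_*}\|P_jY_L-P_j\phi_L\|^2\ge\sum_{j\ge j_*}\big(e_{L,j}-K_j\sqrt{e_{L,j}}\big).$$
Subtracting this from (3) gives
$$R_L^{\rm IN}-R(f_L)\le\sum_{j<j_*}e_{L,j}+\sum_{j\ge j_*}K_j\sqrt{e_{L,j}}.\tag{6}$$

**Step 5 (summation).** Sum (6) over the $n$ lookbacks. For $j\ge j_*$ we have $v_j\le4\sigma^2$. By Cauchy–Schwarz and (5), the second term contributes at most
$$2K_{j_*}\sqrt{8nh\sigma^2C\log2}\le ch\sigma^2 .$$
By (2) and (5), the first term contributes at most
$$2h\sum_{j<j_*}(\sigma+K_j)^2H_j\le hC\sigma^2\log4^{j_*}+ch(\sigma^2+K^2r^2).$$
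Minimality of $j_*$ gives $4^{j_*}\le4C(1+nK^2r^2/\sigma^2)$, which completes the proof. □

## B PROOF OF THEOREM 2

**(i)** Take $f_L=m_L$ in App. A. The error $Y_L-\phi_L$ is now conditionally centered, so (4) holds with $v_j=\sigma^2+K_j^2$. The chain rule over digits gives $\sum_j\iota_{L,j}\le I(U;\mathcal Z_{L+1}\mid\mathcal Z_L)$. By (3)–(5) and the chain rule over $L$,
$$\sum_{L=\ell}^{N-1}\mathrm{price}_L\le2\sigma^2I(U;\mathcal Z_N\mid\mathcal Z_\ell)+2\sum_jK_j^2H_j .$$
The last term is at most $cK^2r^2$ by (2). Since $U-y_1$ is $\mathcal Z_\ell$-measurable, $U$ may be replaced by $y_1$ in the information.

**(ii)** We have $\mathcal Z_{L+1}=\mathcal Z_L\vee\sigma(Y_L)$, and the law of $Y_L$ given $(\mathcal Z_L,U)$ is $\mathcal N(m_L-U,\sigma^2)$. Conditional mutual information is at most the expected divergence to any $\mathcal Z_L$-measurable reference law. Choosing $\mathcal N(\mathbb E[Y_L\mid\mathcal Z_L],\sigma^2)$ gives
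$$I(U;\mathcal Z_{L+1}\mid\mathcal Z_L)\le\mathrm{price}_L/(2\sigma^2).$$
Summing, $\sum_L\mathrm{price}_L\ge2\sigma^2I(y_1;\mathcal Z_N\mid\mathcal Z_\ell)$.

The window and its vector of differences have finite differential entropy. Finite variance bounds it above, and the fresh Gaussian noise in each coordinate bounds it below. So $\mathsf h(y_1\mid\mathcal Z_L)$ is finite, and $2I(y_1;\mathcal Z_N\mid\mathcal Z_\ell)=\log(\delta_\ell^2/\delta_N^2)$. Combine with (i). □

## C PROOF OF PROPOSITION 1

The upper bound is Cor. 1 with $\ell=2$ and $n=L-2$.

**Construction.** Let $\eta=1/\log L$ and $B=\lceil L/\log L\rceil$. Set $\lambda_0=0$, and choose $\lambda_1,\dots,\lambda_{L+B}\in(1-\eta,1)$ linearly independent over $\mathbb Q$. A *cycle* has phases $i=0,\dots,L+B$ and values
$$W+\lambda_i\zeta_i .$$
The level $W$ has density $\eta^{-1}\cos^2(\pi w/2\eta)$ on $[-\eta,\eta]$. Given $W$, the signs $\zeta_i\in\{\pm1\}$ are independent, with mean $0$ for $i\le L$ and mean $W$ for $i>L$. Concatenate independent cycles and start at a uniform phase. The process is stationary, ergodic, centered and bounded by $2$.

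**Regularity.** At phase $i\ge1$ the latest difference is $\lambda_i\zeta_i-\lambda_{i-1}\zeta_{i-1}$. By linear independence it determines $i$ and $\zeta_i$. At phase $0$ the difference almost surely avoids this finite set of values. So the last two observations give the phase as an invariant function and $W$ as an equivariant one.

The conditional mean of the next value is $0$, $W$ or $(1+\lambda_i)W$, according as its phase $i$ is $0$, lies in $[1,L]$, or exceeds $L$. Hence $K=1$. The conditional variance is at most $1$.

**Price.** Suppose the target has phase $L+j$, where $1\le j\le B$. The window then lies within one cycle. An equivariant forecast equals $W$ plus a function of the signs in the window, and only $j-1$ of those signs depend on $W$. That function must estimate $\lambda_{L+j}W$.

The van Trees inequality bounds the mean squared error of any estimator of $W$ below by the reciprocal of the prior Fisher information plus the expected sample Fisher information (Gill and Levit, 1995). The first is $\pi^2/\eta^2$, and the second is at most $(j-1)/(1-\eta^2)$. Averaging over the phase,
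$$\mathrm{price}_L\ge\frac{(1-\eta)^2(1-\eta^2)}{L+B+1}\sum_{j=1}^B\frac1{j+\pi^2/\eta^2}=(1-o(1))\frac{\log L}{L}.\qquad□$$

## D PROOF OF THEOREM 3

Write $\partial\psi(x)=\nabla_\theta\psi(\theta\cdot x)|_{\theta=0}$, and let $\bar x$ be the last $p$ values of the window. By the Markov property, the window density has score $s_L=s_p+\sum_{t=p+1}^Ld_t$.

### D.1 Preliminaries

**Integration by parts.** Let $\psi\in L^2$ be locally absolutely continuous along the orbits of the $i$th one-parameter subgroup, with $\partial_i\psi\in L^1$. Then
$$\mathbb E\,\partial_i\psi=\mathbb E[\psi\,s_{L,i}].\tag{7}$$
To see this, parametrize the orbits by the shift or the log scale. On almost every orbit, the product of $\psi$, the density and the Jacobian is integrable and has an integrable derivative. That derivative therefore integrates to zero. Where the density vanishes, its derivative vanishes almost everywhere, so Fubini gives (7).

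Apply (7), with $L=p$ and with $L=p+1$, to test functions of the first $p$ values. This shows that $d$ has mean zero given those values. Thus $(d_t)$ is a stationary ergodic martingale difference sequence.

**Invertibility.** By the ergodic theorem, $\hat\theta_0\to0$ in $L^2$ and $\mathbb E\,\partial\hat\theta_0\to\mathrm{Id}$. So (7) gives $\mathbb E[\hat\theta_0s_L^\top]\to\mathrm{Id}$. If $\mathcal Iu=0$, then $u^\top s_L=u^\top s_p$ is bounded in $L^2$, and $\mathbb E[\hat\theta_0s_L^\top]u\to0$. Hence $u=0$.

**Lemma 2 (decoupling).** *Let $\xi_t=\xi(y_{t-p},\dots,y_t)$ be square-integrable martingale differences, and let $\Phi_L=L^{-1/2}\sum_{t=p+1}^L\xi_t$. For a bounded matrix function $W$,*
$$\mathbb E[\Phi_L^\top W(\bar x)\Phi_L]\to\operatorname{tr}\big(\mathbb EW\;\mathbb E\xi\xi^\top\big).$$
*If $\xi$ is bounded, $W\in L^2$ suffices.*

*Proof.* Normalized sums of stationary ergodic square-integrable martingale differences are asymptotically normal with covariance $\mathbb E\xi\xi^\top$ (Billingsley, 1961). The second moments also converge, so $|\Phi_L|^2$ is uniformly integrable.

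A fixed time shift changes $\Phi_L$ by $O(L^{-1/2})$ in $L^2$. By stationarity we may therefore replace $W(\bar x)$ by the average of $M$ consecutive time shifts of it, with error $o(1)$ for fixed $M$. The law of this average does not depend on $L$, and the average tends to $\mathbb EW$ in probability as $M\to\infty$. Uniform integrability gives the first claim.

For bounded $\xi$, Azuma's inequality bounds $\Phi_L$ in $L^4$, and we may truncate $W$. □

### D.2 Lower bound

Let $F$ be equivariant, with $D=F-m\in L^2$. The $i$th generator of the group is an affine map $y\mapsto A_iy+a_i$. Equivariance gives $\partial_iF=A_iF+a_i$. The $i$th column of $b$ is $b_i=A_im+a_i-\partial_im$. Hence
$$\partial_iD=A_iD+b_i .$$

Let $u$ be a bounded continuous function with values in $\mathbb R^{C\times k}$, and set $v(x)=u(\hat\theta_0^{-1}\cdot\bar x)$. This function is constant on orbits. Apply (7) to $\langle D,v_i\rangle$ and sum over $i$:
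$$\mathbb E\operatorname{tr}(b^\top v)=\mathbb E\Big\langle D,\ vs_L-\sum_iA_i^\top v_i\Big\rangle\le\|D\|\,\big(\|vs_L\|+O(1)\big).\tag{8}$$

Since $\hat\theta_0\to0$, we have $v-u(\bar x)\to0$ in probability. Lemma 2 and the uniform integrability of $|s_L|^2/L$ give
$$\|vs_L\|^2/L\to\operatorname{tr}(\mathbb E[u^\top u]\,\mathcal I).$$
Taking the infimum over $F$ in (8),
$$\liminf_L\sqrt{L\,\mathrm{price}_L}\ \ge\ \frac{\mathbb E\operatorname{tr}(b^\top u)}{\sqrt{\operatorname{tr}(\mathbb E[u^\top u]\,\mathcal I)}} .$$
If $S=0$ the claim is trivial. Otherwise let $u\to b\,\mathcal I^{-1}$ in $L^2$. The right side tends to $\sqrt{\operatorname{tr}(S\mathcal I^{-1})}$.

### D.3 Upper bound

**Step 1 (an estimating function).** Let $\chi$ be a smooth, compactly supported, $\mathbb R^k$-valued function of $p+1$ consecutive values. Let $Q\chi$ be its conditional mean given the first $p$ of them. Because the transition density is locally Lipschitz, $Q\chi$ is Lipschitz with compact support.

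The function $\xi^0=\chi-Q\chi$ is a bounded martingale difference, and (7) gives $\mathbb E\,\partial\xi^0=\mathbb E[\xi^0d^\top]$. As $\chi\to d$ in $L^2$, also $\xi^0\to d$. For $\chi$ close enough to $d$, we may thus set $\xi=(\mathbb E\,\partial\xi^0)^{-1}\xi^0$. Then
$$\mathbb E\,\partial\xi=\mathrm{Id},\qquad\text{and }\mathbb E\xi\xi^\top\text{ is as close to }\mathcal I^{-1}\text{ as we wish.}$$
Fix this $\xi$, and let $\Phi_L$ be as in Lemma 2.

**Step 2 (linearization).** Define the invariant statistic
$$T=\frac1L\sum_{t=p+1}^L\xi\big(\hat\theta_0^{-1}\cdot(y_{t-p},\dots,y_t)\big).$$
The map $\theta\mapsto\xi(\theta^{-1}\cdot z)$ is Lipschitz near $0$, uniformly in $z$. It is differentiable at $0$ for almost every $z$. By dominated convergence,
$$\mathbb E\sup_{0<|\theta|\le\eta}\frac{|\xi(\theta^{-1}\cdot z)-\xi(z)+\partial\xi(z)\,\theta|}{|\theta|}\to0\qquad(\eta\to0).$$
With the ergodic theorem and $\hat\theta_0=O_P(L^{-1/2})$, this gives
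$$\rho_L:=\sqrt L\,(T+\hat\theta_0)-\Phi_L\to0\quad\text{in probability.}$$

**Step 3 (truncation).** Choose $M_L\to\infty$ so slowly that $M_L=o(\sqrt L)$ and $M_L^4\,\mathbb P(|\rho_L|>1)\to0$. Set $\tilde T=T\,1\{\sqrt L|T|\le M_L\}$. For large $L$, let $\hat\theta=\hat\theta_0\circ\tilde T$ be the group product. This statistic is equivariant, and
$$\hat\theta=\hat\theta_0+\tilde T+O(|\hat\theta_0||\tilde T|),\qquad\sqrt L|\tilde T|\le|\Phi_L|+\sqrt L|\hat\theta_0|+1+M_L1\{|\rho_L|>1\}.$$
By (A2), $\sqrt L\hat\theta$ is bounded in $L^4$, and $\sqrt L\hat\theta-\Phi_L\to0$ in probability.

**Step 4 (the forecaster).** The forecaster $F(x)=\hat\theta\cdot m(\hat\theta^{-1}\cdot\bar x)$ is equivariant. Since $m$ is Lipschitz,
$$|F-m|=O\big(|\hat\theta|(1+|\bar x|)\big).$$
For shifts this is immediate. For full IN, put $\beta=1+\theta_2>0$ and use
$$\theta\cdot m(\theta^{-1}\cdot\bar x)-m(\bar x)=\theta_1+\theta_2\,m(\bar x)+\beta\Big[m\Big(\frac{\bar x-\theta_1}{\beta}\Big)-m(\bar x)\Big].$$
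The last term is at most $\mathrm{Lip}(m)\,|\theta_1\mathbf 1+\theta_2\bar x|$ in absolute value.

Almost everywhere differentiability of $m$ gives $\sqrt L(F-m)-b\,\Phi_L\to0$ in probability. Both $L|F-m|^2$ and $|b\,\Phi_L|^2$ are uniformly integrable, by Cauchy–Schwarz, the $L^4$ bounds and $\mathbb E|\bar x|^4<\infty$. Lemma 2 with $W=b^\top b$ now gives
$$L\|F-m\|^2\to\operatorname{tr}(S\,\mathbb E\xi\xi^\top).$$
Letting $\chi\to d$ completes the proof. □

## E PROOFS OF THE COROLLARIES

**Nonlinear autoregressions satisfy (A1).** The transition density $\nu(y-m^{(1)}(x))$ is bounded and Lipschitz. Given the preceding $p$ values, the density of the next $p$ is a product of $p$ such factors. It is Lipschitz uniformly in the conditioning values.

Its score is a sum of $p$ terms, each bounded by a constant times
$$(1+|\nabla\log\nu(\varepsilon_t)|)\Big(1+|\varepsilon_t|+\sum_{i=1}^p|y_{t-i}|\Big).$$
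This is square integrable because $\varepsilon_t$ is independent of the past. The stationary density is a mixture of these conditional densities. It is therefore Lipschitz, and its score, a conditional expectation of theirs, lies in $L^2$. Iterating the recursion with common noise shows that $m$ is Lipschitz at every horizon.

**Corollary 2.** The score is $d=-(\nu'/\nu)(\varepsilon)\,(1-\mathbf 1^\top\nabla m^{(1)})$. Hence $\mathcal I=JS_1$, and $S_1>0$ because $\mathcal I$ is invertible. Part (i) follows from Thm. 3.

For (ii), Thm. 3 gives $\liminf L\,\mathrm{price}_L\ge\sigma^2$ without (A2). Thm. 1 with $\ell=p$ gives $\sum_{L\le N}\mathrm{price}_L\le\sigma^2\log N+O(1)$. □

**Corollary 3.** Under an independent shift, a forecaster $f$ has risk $R_L+\|D\|^2$, where $D=f(x+\delta)-\delta-m(x)$. For $f=m$, dominated convergence gives $D=-b\delta+o(L^{-1/2})$ in $L^2$, in both parts. With Thm. 3, this proves (i).

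For SoftIN, $D=\alpha(F-m)-(1-\alpha)b\delta+o(L^{-1/2})$. The cross term vanishes because $\delta$ is centered and independent. So
$$\|D\|^2=S\big(\alpha^2\delta_\star^2+(1-\alpha)^2\tau^2\big)+o(1/L),$$
and the stated $\alpha$ gives the stated value.

For the converse, let $f$ be arbitrary and integrate by parts along the flow $(x,\delta)\mapsto(x+t,\delta-t)$. Both $f(x+\delta)$ and the function $v$ of App. D.2 are constant along this flow. The derivative of $D$ is $b$, and the joint score is $s_L-\delta/\tau^2$. The argument of App. D.2 therefore applies with $\mathcal I+1/(L\tau^2)$ in place of $\mathcal I$. It gives
$$\inf_f\|D\|^2\ge\frac{S+o(1)}{L\mathcal I+\tau^{-2}},$$
which matches the value attained. □

**Corollary 4.** Here $b=(b_1,b_2)=(1-\mathbf 1^\top\nabla m,\ m-x^\top\nabla m)$ and
$$d=\Big(\frac{\varepsilon b_1}{\sigma^2},\ \frac{\varepsilon b_2}{\sigma^2}+\frac{\varepsilon^2}{\sigma^2}-1\Big),\qquad\mathcal I=\frac S{\sigma^2}+\operatorname{diag}(0,2).$$
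Hence $\operatorname{tr}(S\mathcal I^{-1})=\sigma^2\big(2-2(\mathcal I^{-1})_{22}\big)$. Since $V=S_{22}-S_{12}^2/S_{11}$, the Schur complement formula gives $(\mathcal I^{-1})_{22}=\sigma^2/(V+2\sigma^2)$. Substitute into Thm. 3. □

**Corollary 5.** Here $d=b^\top\Sigma^{-1}\varepsilon$, so $\mathcal I=\mathbb E[b^\top\Sigma^{-1}b]$. Thus $\lambda_{\min}\mathcal I\preceq S\preceq\lambda_{\max}\mathcal I$, which gives both bounds. For linear dynamics $b$ is a constant invertible matrix, and $\operatorname{tr}(S\mathcal I^{-1})=\operatorname{tr}\Sigma$.

For sharpness, let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. Take $p=1$ and
$$m^{(1)}(y)=u\sum_{i=1}^C\sin(\omega y^{(i)}).$$
The drift is bounded, so the chain satisfies Doeblin's condition and has all moments. Hence (A2) holds. The drift is odd, so the stationary law is centered.

We have $b=\mathrm{Id}-\omega\,u\,z^\top$ with $z_i=\cos(\omega y^{(i)})$. The stationary law is a mixture of Gaussians with covariance $\Sigma$, so its characteristic function is bounded in modulus by that of $\mathcal N(0,\Sigma)$. It follows that $\mathbb Ezz^\top\to\mathrm{Id}/2$ as $\omega\to\infty$. Therefore
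$$S/\omega^2\to\mathrm{Id}/2,\qquad\mathcal I/\omega^2\to\mathrm{Id}/(2\lambda),\qquad\operatorname{tr}(S\mathcal I^{-1})\to C\lambda .$$
Taking $\lambda=\lambda_{\max}$ and $\lambda=\lambda_{\min}$ finishes the proof. □
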